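# A worst-case optimal use of the shift-splitting preconditioner for singular saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For saddle-point problems with a symmetric positive definite leading block, Shi, Shen and Yao (J. Inequal. Appl., 2016) confined the nonreal eigenvalues of the shift-splitting preconditioned matrix to the intersection of two discs. We ask whether these eigenvalues can be avoided, and how much $k$ exact applications of the preconditioner, with shifts $\alpha$ and $\beta$, can achieve at best. Multiplying the constraint equations by an explicit constant, with the preconditioner unchanged, makes the spectrum real and permits conjugate gradients. Consider all consistent problems, of any size and norm, whose leading block has eigenvalues greater than $\eta$ and whose Schur complement has nonzero eigenvalues at least $\delta$. In an energy seminorm, the method satisfies the Chebyshev bound for the condition number $(1+\alpha/\eta)(1+\beta/\delta)$. For every $k$, no black-box method has a smaller worst-case error on this class. This holds even if the method is adaptive and randomized, enlarges the shifts, and uses any fixed number of products with the blocks and solves with the leading block. For $\beta=\delta$ and $\alpha/\eta\to\infty$, the optimal number of steps is of order $(\alpha/\eta)^{1/2}$, whereas GMRES without the scaling needs at least order $(\alpha/\eta)^{3/4}$ in the worst case.

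**MSC:** 65F10; 65F08; 65Y20

**Keywords:** singular saddle-point matrix; shift-splitting preconditioner; eigenvalue; conjugate gradient method; optimal error bound

## 1 Introduction

This paper concerns the saddle-point system

$$
\mathcal Au\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b, \tag{1.1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$, $m\le n$, may be rank deficient. We assume that $0\ne b\in\operatorname{range}(\mathcal A)$ and write $u_*$ for the solution of least Euclidean norm.

For shifts $\alpha,\beta>0$, the shift-splitting preconditioner [2, 3] is

$$
\mathcal P_{SS}=\mathcal P_{SS}(\alpha,\beta)=\begin{bmatrix}\alpha I_n+A&B^T\\-B&\beta I_m\end{bmatrix}. \tag{1.2}
$$

It is normally combined with GMRES, since $\mathcal P_{SS}^{-1}\mathcal A$ can have nonreal eigenvalues. Shi, Shen and Yao [1] proved that these eigenvalues satisfy

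$$
\Bigl|\lambda-\frac12\Bigr|<\frac12,\qquad |\lambda-1|^2\le\frac{\alpha}{\alpha+\eta_n}, \tag{1.3}
$$

where $\eta_n$ is the smallest eigenvalue of $A$. Such bounds describe one particular way of using the preconditioner. As the solves with $\mathcal P_{SS}$ usually dominate the cost, we ask for the best way. Are the nonreal eigenvalues necessary, and what is the smallest error that can be guaranteed after $k$ solves?

To make the question precise, put $S=BA^{-1}B^T$. For $\eta,\delta>0$, let $\mathcal C(\eta,\delta)$ be the class of problems (1.1), of all sizes, such that

$$
\eta_n>\eta,\qquad y^TSy\ge\delta\,y^Ty\quad\text{for all } y\in\operatorname{range}(B). \tag{1.4}
$$

No upper bounds on $A$ or $S$ are imposed. Errors are measured in the seminorm

$$
\|u\|_W^2=\eta\,y^TSy+(Ax+B^Ty)^T(I_n-\eta A^{-1})(Ax+B^Ty). \tag{1.5}
$$

It is independent of the shifts and vanishes exactly on $\operatorname{null}(\mathcal A)$. Applied to $u-u_*$, it combines the energy error of $y$ with the residual of the first block equation. We prove that the smallest worst-case relative error on $\mathcal C(\eta,\delta)$ after $k$ exact solves, among the black-box methods of Section 3, is

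$$
E_k=\frac1{T_k\bigl(\frac{\kappa+1}{\kappa-1}\bigr)},\qquad \kappa=\Bigl(1+\frac\alpha\eta\Bigr)\Bigl(1+\frac\beta\delta\Bigr), \tag{1.6}
$$

where $T_k$ is the Chebyshev polynomial of degree $k$. This value is attained by conjugate gradients after a row scaling that removes the nonreal eigenvalues.

Real spectra and conjugate gradient methods for (1.1) are known when $B$ is small relative to $A$ [4, 5]. The idea of obtaining them for every $B$, by scaling a block triangular preconditioner, is due to Bramble and Pasciak [6]; see also [7, 8]. Our method is of their type, and (1.5) is their energy for the approximation $\eta I_n$ of $A$. What we add is that a shift-splitting solve is exactly a shifted solve for this energy, that the condition number is then at most the product in (1.6), and that the resulting error bound cannot be improved.

Optimality theorems for Chebyshev-type methods go back to Nemirovsky [9]. The closest exact result that we know is that of Park and Ryu [10] on resolvents of monotone operators. It gives a linear rate under strong monotonicity, which $\mathcal A$ lacks. The saddle-point lower bounds in [11–13] concern gradients, matrix products or separate proximal maps for $x$ and $y$, and they determine iteration counts up to constant factors. They do not cover the coupled solve (1.2).

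Section 2 studies the eigenvalues of the scaled system and derives the method. Section 3 proves its optimality and gives a lower bound for GMRES without the scaling. Two examples follow in Section 4, and Section 5 concludes.

## 2 Eigenvalue bounds of the scaled preconditioned matrix $\mathcal P_{SS}^{-1}\mathcal A_c$

We begin with some notation. The Euclidean norm is $\|\cdot\|$, and $(\cdot)^*$ is the conjugate transpose. For $t>1$ we write $\rho(t)=(\sqrt t-1)/(\sqrt t+1)$, so that $E_k\le2\rho(\kappa)^k$. For $0<c\le1$, system (1.1) is equivalent to

$$
\mathcal A_cu\equiv\begin{bmatrix}A&B^T\\-cB&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\cg\end{bmatrix}\equiv b_c. \tag{2.1}
$$

The preconditioner (1.2) is not scaled. The first theorem places the second disc of (1.3) in a family that shrinks to a point.

**Theorem 2.1** *Assume that $A$ is symmetric positive definite, $\alpha,\beta>0$ and $0<c\le1$. Put $c_*=\eta_n/(\alpha+\eta_n)$. Then every nonreal eigenvalue $\lambda$ of $\mathcal P_{SS}^{-1}\mathcal A_c$ satisfies*

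$$
|\lambda-c|^2\le c(c-c_*).
$$

*The spectrum is real for every $B$ if and only if $c\le c_*$.*

*Proof* Let $\mathcal A_cu=\lambda\mathcal P_{SS}u$ with $u\neq0$ and $\lambda$ nonreal. The two block rows give

$$
(1-\lambda)(Ax+B^Ty)=\lambda\alpha x,\qquad y=\frac{\lambda-c}{\lambda\beta}Bx.
$$

Hence $x\ne0$. Normalize $\|x\|=1$ and put $h=x^*Ax\ge\eta_n$ and $s=\|Bx\|^2/\beta$. Then $\lambda$ and $\bar\lambda$ are the zeros of the real quadratic

$$
q(z)=\alpha z^2+(z-1)\bigl(hz+s(z-c)\bigr). \tag{2.2}
$$

Evaluation at $z=c$ yields

$$
0<|\lambda-c|^2=\frac{c\bigl(c(\alpha+h)-h\bigr)}{\alpha+h+s}\le c\Bigl(c-\frac h{\alpha+h}\Bigr)\le c(c-c_*).
$$

In particular, there is no nonreal eigenvalue if $c\le c_*$.

Now let $c>c_*$. Take a unit eigenvector $v$ of $A$ for $\eta_n$, and let $B=\sqrt{\beta s}\,e_1v^T$ with $s>0$. The span of $(v,0)$ and $(0,e_1)$ is invariant, and the eigenvalues on it are the zeros of (2.2) with $h=\eta_n$. The discriminant is $(h+(1-c)s)^2-4c\alpha s$. It is negative for $s=h/(1-c)$ if $c<1$, and for large $s$ if $c=1$. □

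For the rest of this section, let $0<\eta<\eta_n$ and put

$$
c=\frac{\eta}{\alpha+\eta},\qquad D=A-\eta I_n,\qquad \mathcal L=\begin{bmatrix}D&0\\B&(\alpha+\eta)I_m\end{bmatrix},
$$

$$
W=\begin{bmatrix}DA&DB^T\\BD&BB^T\end{bmatrix},\qquad H=\begin{bmatrix}\alpha D&0\\0&\beta(\alpha+\eta)I_m\end{bmatrix}.
$$

The matrix $\mathcal L$ is nonsingular and $H$ is symmetric positive definite. Up to the factor $\eta$, the symmetric matrix $W$ is that of Bramble and Pasciak [6].

**Lemma 2.1** *We have $\mathcal L\mathcal A_c=W$ and $\mathcal L\mathcal P_{SS}=W+H$. Moreover,*

$$
u^TWu=\|Dx+B^Ty\|^2+\eta\,x^TDx=\|u\|_W^2. \tag{2.3}
$$

*Proof* The first two identities follow by block multiplication, using $(\alpha+\eta)c=\eta$. With $w=B^Ty$, each expression in (2.3) expands to $x^TDAx+2x^TDw+w^Tw$. □

**Theorem 2.2** *Assume that (1.4) holds, $\alpha,\beta>0$ and $c=\eta/(\alpha+\eta)$. Then $\mathcal P_{SS}^{-1}\mathcal A_c$ is diagonalizable and has $m-\operatorname{rank}(B)$ zero eigenvalues. Its other eigenvalues satisfy*

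$$
\frac1\kappa=\frac{\eta}{\alpha+\eta}\cdot\frac{\delta}{\beta+\delta}\le\lambda<1.
$$

*Proof* By Lemma 2.1, $\mathcal P_{SS}^{-1}\mathcal A_c=(W+H)^{-1}W$. This matrix is diagonalizable with eigenvalues in $[0,1)$. Both $W$ and $H$ leave invariant $\mathcal R=\mathbb R^n\times\operatorname{range}(B)$ and its orthogonal complement, and $W$ vanishes on the complement. It remains to show that $u^TWu\ge\nu\,u^THu$ for $u\in\mathcal R$, where

$$
\nu=\frac1{\kappa-1}=\frac{\eta\delta}{\alpha\beta+\beta\eta+\alpha\delta}.
$$

Put $\theta=\eta-\nu\alpha$. Then $\theta\delta=\nu\beta(\alpha+\eta)$, so $0<\theta<\eta$. With $w=B^Ty$, identity (2.3) gives

$$
u^T(W-\nu H)u=\|Dx+w\|^2+\theta\,x^TDx-\theta\delta\|y\|^2.
$$

The sum of the first two terms is smallest at $x=-(D+\theta I_n)^{-1}w$. Its value there is

$$
\theta\,w^T(D+\theta I_n)^{-1}w\ge\theta\,w^TA^{-1}w=\theta\,y^TSy\ge\theta\delta\|y\|^2. \qquad\square
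$$

We may therefore apply conjugate gradients to $Wu=\mathcal Lb_c$ with the preconditioner $W+H$. Since $(W+H)^{-1}\mathcal L=\mathcal P_{SS}^{-1}$, only shift-splitting solves are needed.

**Algorithm 2.1** Set $u_0=0$ and $r_0=b_c$. For $j=0,1,\dots$, as long as $r_j\neq0$, compute

$$
z_j=\mathcal P_{SS}^{-1}r_j,\qquad \gamma_j=z_j^T\mathcal Lr_j,\qquad d_j=z_j+\frac{\gamma_j}{\gamma_{j-1}}d_{j-1}\quad(d_0=z_0),
$$

$$
\tau_j=\frac{\gamma_j}{d_j^TWd_j},\qquad u_{j+1}=u_j+\tau_jd_j,\qquad r_{j+1}=r_j-\tau_j\mathcal A_cd_j.
$$

If $d_j^TWd_j$ is evaluated by the middle expression in (2.3), a step costs one solve and five products with $A$, $B$ or $B^T$. The algorithm needs the lower bound $\eta$, but not $\delta$.

**Theorem 2.3** *For every problem in $\mathcal C(\eta,\delta)$ and all $\alpha,\beta>0$, Algorithm 2.1 in exact arithmetic satisfies*

$$
\|u_k-u_*\|_W\le E_k\|u_*\|_W.
$$

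*Proof* The solution $u_*$ and all iterates lie in $\mathcal R$. On this subspace $W$ is positive definite, and the preconditioned spectrum lies in $[1/\kappa,1]$ by Theorem 2.2. The assertion is then the classical Chebyshev bound for conjugate gradients [14, Section 6.11]. □

## 3 Lower error bounds of methods based on the shift-splitting preconditioner

We first specify the competing methods. A *$(k,N)$-method* receives $b,n,m,\eta,\delta,\alpha,\beta$. It has access to the matrices only through the following queries:

- at most $k$ *solves* $v\mapsto\mathcal P_{SS}(\alpha',\beta')^{-1}v$, where $\alpha'\ge\alpha$ and $\beta'\ge\beta$ may change from solve to solve;
- at most $N$ *products* of a vector with $A$, $A^{-1}$, $B$ or $B^T$.

The queries and the output $u$ may be arbitrary measurable functions of the data, the earlier answers and a random seed. In particular, the two blocks of a vector may be treated separately. Running $k$ steps of Algorithm 2.1 is a $(k,5k)$-method.

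The proof of optimality needs two lemmas. The first shows that a Chebyshev polynomial cannot be improved by allowing certain denominators.

**Lemma 3.1** *Let $t_*>1$ and $0<\varepsilon<1$. Let $k,K\ge1$ be integers and $M=k+K+1$. There are points $t_1,\dots,t_M\in(0,1]$ and positive weights $\omega_i$ with sum one that have the following property. Suppose that*

$$
R(t)=\frac{P(t)}{t^KQ(t)},\qquad R(t_*)=1,
$$

*where $P$ is a real polynomial of degree at most $k+K$ and $Q\ne0$ is a polynomial with nonnegative coefficients. Then*

$$
\Bigl(\sum_i\omega_iR(t_i)^2\Bigr)^{1/2}\ge\frac{1-\varepsilon}{T_k(2t_*-1)}.
$$

*Proof* For distinct points $t_i\in(0,1]$, let $\ell_i$ be the Lagrange basis polynomials, and put

$$
a_i=\ell_i(t_*)(t_i/t_*)^K,\qquad \Sigma=\sum_i|a_i|,\qquad \omega_i=|a_i|/\Sigma.
$$

We have $0<Q(t_i)\le Q(t_*)$. Interpolation of $P$ and the Cauchy–Schwarz inequality therefore give

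$$
1=R(t_*)=\sum_ia_i\frac{Q(t_i)}{Q(t_*)}R(t_i)\le\Sigma\Bigl(\sum_i\omega_iR(t_i)^2\Bigr)^{1/2}.
$$

It suffices to bring $\Sigma$ arbitrarily close to $T_k(2t_*-1)$.

Fix $0<\vartheta<1$. Take the $k+1$ extremal points of the Chebyshev polynomial of degree $k$ on $[\vartheta,1]$, together with the $K$ points $\tau,2\tau,\dots,K\tau$, and let $\tau\to0$. For each of the $K$ small points, $\ell_i(t_*)=O(\tau^{1-K})$, so $a_i=O(\tau)$. For an extremal point, $a_i$ tends to $\tilde\ell_i(t_*)$, where the $\tilde\ell_i$ form the Lagrange basis of the extremal points alone. These limits alternate in sign. Interpolating the Chebyshev polynomial, we obtain

$$
\Sigma\to\sum_i|\tilde\ell_i(t_*)|=T_k\Bigl(\frac{2t_*-1-\vartheta}{1-\vartheta}\Bigr).
$$

Choosing first $\vartheta$ and then $\tau$ small proves the lemma. □

Next we consider methods that only form linear combinations. Start with $X=\operatorname{span}\{f\}$ and $Y=\operatorname{span}\{g\}$. Repeatedly make a query whose input blocks lie in $X$ and $Y$, and enlarge these subspaces by the blocks of the answer. Call $u$ *reachable* if it lies in $X\times Y$ after some sequence of at most $k$ solves and $N$ products.

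**Lemma 3.2** *Let $\alpha,\beta,\eta,\delta>0$, $k\ge1$, $N\ge0$ and $0<\varepsilon<1$. There is a problem in $\mathcal C(\eta,\delta)$, with $f=0$ and $\operatorname{rank}(B)<m$, for which every reachable $u$ satisfies*

$$
\|u-u_*\|_W\ge(1-\varepsilon)E_k\|u_*\|_W.
$$

*Proof* For $\eta<\eta'<\Lambda$ and $Z=\operatorname{diag}(z_1,\dots,z_M)$ with $z_i\ge0$, consider

$$
A=\begin{bmatrix}\eta'I_M&0\\0&\Lambda I_M\end{bmatrix},\qquad B=\begin{bmatrix}\sqrt{\eta'}\,Z^{1/2}&\sqrt{\Lambda\delta}\,I_M\end{bmatrix},\qquad f=0. \tag{3.1}
$$

Then $S=Z+\delta I_M$, so (1.4) holds, and $y_*=S^{-1}g$. The Schur complement of $\mathcal P_{SS}(\alpha',\beta')$ is

$$
\beta'I_M+B(\alpha'I+A)^{-1}B^T=\frac{\eta'}{\alpha'+\eta'}\bigl(Z+p(\alpha',\beta')I_M\bigr), \tag{3.2}
$$

where

$$
p(\alpha',\beta')=\frac{\alpha'+\eta'}{\eta'}\Bigl(\beta'+\frac{\Lambda\delta}{\alpha'+\Lambda}\Bigr).
$$

Since $\Lambda>\eta'$, this function exceeds $\delta$ and increases in both arguments.

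Put $p=p(\alpha,\beta)$ and $t_*=p/(p-\delta)$. As $\eta'\to\eta$ and $\Lambda\to\infty$, we have $p\to\kappa\delta$ and $2t_*-1\to(\kappa+1)/(\kappa-1)$. Fix $\eta'$ and $\Lambda$ such that

$$
1/T_k(2t_*-1)\ge(1-\varepsilon/2)E_k.
$$

Take $M$, $t_i$ and $\omega_i$ from Lemma 3.1, with $K=N+1$ and with $\varepsilon/2$ in place of $\varepsilon$. Set

$$
z_i=p\,\frac{1-t_i}{t_i},\qquad g_i=\sqrt{\omega_i(z_i+\delta)}.
$$

Suppose that $j$ solves and $l$ products have been made. Let $p_1,\dots,p_j\ge p$ be the values of $p(\alpha',\beta')$ in these solves, and let

$$
\mathcal F_{j,l}=\Bigl\{\frac{F(z)}{(z+p_1)\cdots(z+p_j)}: F \text{ a real polynomial},\ \deg F\le j+l\Bigr\}.
$$

These spaces increase with $j$ and $l$. We claim that the vectors of $X$ and $Y$ have the respective forms

$$
\bigl(Z^{1/2}\phi_1(Z)g,\ \phi_2(Z)g\bigr)\quad\text{and}\quad\phi(Z)g,\qquad \phi_1,\phi_2,\phi\in\mathcal F_{j,l}.
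$$

This holds initially. Products with $A$, $A^{-1}$ and $B^T$ only multiply the functions by constants. A product with $B$ gives $\sqrt{\eta'}z\phi_1+\sqrt{\Lambda\delta}\phi_2\in\mathcal F_{j,l+1}$. A solve with input $(v_1,v_2)$ returns

$$
y=\bigl(\beta'I_M+B(\alpha'I+A)^{-1}B^T\bigr)^{-1}\bigl(v_2+B(\alpha'I+A)^{-1}v_1\bigr),\qquad x=(\alpha'I+A)^{-1}(v_1-B^Ty).
$$

By (3.2), the function of $y$ lies in $(z+p_{j+1})^{-1}\mathcal F_{j,l+1}=\mathcal F_{j+1,l}$. The two functions of $x$ then lie there as well. This proves the claim.

We may assume that all permitted queries were made. A reachable vector thus has $y=\phi(Z)g$ with $\phi\in\mathcal F_{k,N}$. Hence $y_*-y=R_0(Z)y_*$, where

$$
R_0(z)=1-(z+\delta)\phi(z)=\frac{G(z)}{\prod_{j=1}^k(z+p_j)},\qquad \deg G\le k+N+1,\qquad R_0(-\delta)=1.
$$

Substitute $z=p(1-t)/t$, so that $z=-\delta$ corresponds to $t=t_*$. Then $R_0$ becomes a function $R$ as in Lemma 3.1, with $Q(t)=\prod_j\bigl(p+(p_j-p)t\bigr)$. Since $f=0$, formula (1.5) gives $\|u_*\|_W^2=\eta\,g^TS^{-1}g=\eta$. It also gives

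$$
\|u-u_*\|_W^2\ge\eta\,(y-y_*)^TS(y-y_*)=\eta\sum_i\omega_iR(t_i)^2\ge\eta\,(1-\varepsilon)^2E_k^2.
$$

Finally, append a zero row to $B$ and a zero entry to $g$. The new coordinate of every reachable vector is zero, so the estimate is unchanged. Now $\operatorname{rank}(B)=M<m=M+1\le n$. □

To pass to arbitrary methods, we hide this problem among many copies of its matrix and rotate at random. The use of orthogonal invariance for this purpose goes back to [9]; for random rotations, see [15].

**Theorem 3.1** *Assume that $\alpha,\beta,\eta,\delta>0$, $k\ge1$, $N\ge0$ and $0<\varepsilon<1$. For every $(k,N)$-method there is a problem in $\mathcal C(\eta,\delta)$, with $\operatorname{rank}(B)<m$, on which its output satisfies*

$$
\mathbb E\|u-u_*\|_W\ge(1-\varepsilon)E_k\|u_*\|_W.
$$

*Consequently, for every $N\ge5k$,*

$$
\min_{(k,N)\text{-methods}}\ \sup_{\mathcal C(\eta,\delta)}\ \frac{\mathbb E\|u-u_*\|_W}{\|u_*\|_W}=E_k,
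$$

*and Algorithm 2.1 attains the minimum.*

*Proof* Let $A_0$, $B_0$, $g_0$ be the data of Lemma 3.2 for $\varepsilon/2$, with block sizes $n_0,m_0$ and solution $u_*^0$. For a large integer $J$, define

$$
\hat A=I_J\otimes A_0,\qquad \hat B=I_J\otimes B_0,\qquad \hat f=0,\qquad \hat g=e_1\otimes g_0,
$$

and let $\hat u_*$ be the solution of this problem. Let $V$ and $U$ be independent Haar-distributed orthogonal matrices. We give the method the problem

$$
A=V^T\hat AV,\qquad B=U^T\hat BV,\qquad f=0,\qquad g=U^T\hat g.
$$

It is singular and belongs to $\mathcal C(\eta,\delta)$. The change of variables $\hat u=(Vx,Uy)$ preserves the seminorm, and $\|u_*\|_W=\|u_*^0\|_W$. A query is answered by applying $V$ and $U$ to its blocks, performing the operation for $\hat A,\hat B$, and applying $V^T$ and $U^T$.

We generate $V$ only as it is needed. Suppose that it is known on a subspace $X$, with image $\hat X$. By invariance of the Haar measure, its restriction to $X^\perp$ is, conditionally on the past, a uniformly distributed isometry onto $\hat X^\perp$. Thus the image of a unit vector orthogonal to $X$ can be generated as the normalized projection onto $\hat X^\perp$ of a fresh standard Gaussian vector. This enlarges $\hat X$ by that Gaussian vector. An evaluation of $V^T$ is generated in the same way from separate randomness, and it enlarges $\hat X$ by its own argument.

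Treat $U$ likewise, with known image $\hat Y$, which initially equals $\operatorname{span}\{\hat g\}$. At the end, apply $V$ and $U$ to the output as well. Then $\hat u\in\hat X\times\hat Y$, and these subspaces have grown in only two ways:

- by at most $k+N+1$ Gaussian vectors each;
- by the blocks of answers for $\hat A,\hat B$ to queries whose inputs already lie in the subspaces.

Draw these $2(k+N+1)$ Gaussian vectors in advance, and regard them as matrices of size $J\times n_0$ or $J\times m_0$. Let $\mathcal G\subset\mathbb R^J$ be the span of all their columns. Its distribution is rotation invariant, and its dimension is at most $J_0=(k+N+1)(n_0+m_0)$. Take $J>J_0$, and write the projection of $e_1$ onto $\mathcal G^\perp$ as $\gamma w$ with $\|w\|=1$ and $\gamma\ge0$. Then $0<\gamma\le1$ almost surely, and

$$
\mathbb E\gamma\ge\mathbb E\gamma^2\ge1-J_0/J.
$$

Let $\Pi$ act as $w^T\otimes I$ on each of the two blocks. It annihilates the Gaussian vectors and turns every operation for $\hat A,\hat B$ into the same operation for $A_0,B_0$. It maps $\hat g$ to $\gamma g_0$ and $\hat u_*$ to $\gamma u_*^0$. Therefore $\gamma^{-1}\Pi\hat u$ is reachable for the problem of Lemma 3.2.

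Completing $w$ to an orthonormal basis of $\mathbb R^J$ shows that $\Pi$ does not increase the seminorm. Hence

$$
\|u-u_*\|_W\ge\|\Pi\hat u-\gamma u_*^0\|_W\ge\gamma\,(1-\varepsilon/2)E_k\|u_*\|_W.
$$

For $J\ge2J_0/\varepsilon$, the expected relative error over $U$, $V$ and the seed is at least $(1-\varepsilon)E_k$. Some fixed pair $U,V$ therefore has the required property. The last assertion follows with Theorem 2.3. □

We now show that the usual way of applying the preconditioner can lose an unbounded factor in the number of steps. With a zero initial guess, the $k$th iterates of left- and right-preconditioned GMRES, and of the stationary shift-splitting iteration, lie in the Krylov subspace $\mathcal K_k(\mathcal P_{SS}^{-1}\mathcal A,\mathcal P_{SS}^{-1}b)$. The proof below combines the classical Bernstein–Walsh argument with a minimax argument of the kind used in [16].

**Theorem 3.2** *Assume that $\alpha,\beta,\eta,\delta>0$ satisfy*

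$$
\frac\eta\alpha<\frac{4\delta}\beta,\qquad \kappa_G\equiv2\Bigl(\frac\alpha\eta\Bigr)^{3/2}\Bigl(\frac\beta\delta\Bigr)^{1/2}>1.
$$

*Then for every $k\ge1$ there is a problem in $\mathcal C(\eta,\delta)$ for which all $u\in\mathcal K_k(\mathcal P_{SS}^{-1}\mathcal A,\mathcal P_{SS}^{-1}b)$ satisfy*

$$
\|u-u_*\|_W\ge\rho(\kappa_G)^k\|u_*\|_W.
$$

*Proof* Put $d=\delta/\beta$. For $0<a<4d$, define

$$
\kappa'(a)=\frac{\bigl(\sqrt{1+a+ad}+1+a/2\bigr)^2-\bigl(\sqrt{ad}-a/2\bigr)^2}{2a\sqrt{ad}}.
$$

The numerator exceeds $(\sqrt{1+ad}+1)^2-ad>4$, so $\kappa'(\eta/\alpha)>\kappa_G$. By continuity we can fix $a\in(\eta/\alpha,4d)$ with $\kappa'(a)>\kappa_G$.

The eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ are $\lambda(\mu)=\mu/(1+\mu)$, where $\mu$ runs through the eigenvalues of $\operatorname{diag}(\alpha I_n,\beta I_m)^{-1}\mathcal A$. We use two kinds of blocks, both of which satisfy (1.4).

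- A single unconstrained variable with $A=[\alpha\mu]$ gives any $\mu\ge a$.
- The block $A=[\alpha a]$, $B=[\sigma]$ with $\sigma^2\ge\alpha a\delta$ gives the zeros of $\mu^2-a\mu+\sigma^2/(\alpha\beta)$.

With $h=\sqrt{ad-a^2/4}$, these blocks produce every point of

$$
\Gamma=[a,\infty)\cup\{a/2+it: t\in\mathbb R,\ |t|\ge h\}.
$$

The map $\zeta\mapsto\mu=a/2+h\sinh\zeta$ takes the strip $|\operatorname{Im}\zeta|<\pi/2$ conformally onto the complement of the two vertical rays. Therefore $\chi(\mu)=h^2e^{-2\zeta}$ maps $\mathbb C\setminus\Gamma$ conformally onto $\mathbb C\setminus(-\infty,\chi(a)]$. For real $\mu$,

$$
\chi(\mu)=\Bigl(\sqrt{h^2+(\mu-a/2)^2}-(\mu-a/2)\Bigr)^2.
$$

The principal square root $\psi=\sqrt{\chi-\chi(a)}$ has positive real part, and $\psi(-1)^2/\psi(0)^2=\kappa'(a)$. Thus

$$
\varphi=\frac{\psi(-1)-\psi}{\psi(-1)+\psi}
$$

satisfies $|\varphi|<1$, $\varphi(-1)=0$ and $\varphi(0)=\rho(\kappa'(a))$.

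Let $\mathcal Q$ be the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$. For $q\in\mathcal Q$, the function $q(\lambda(\mu))\varphi(\mu)^k$ is holomorphic in $\mathbb C\setminus\Gamma$, and $q(\lambda(\mu))$ is continuous at infinity. The maximum principle gives

$$
\sup_{\mu\in\Gamma}|q(\lambda(\mu))|\ge\varphi(0)^k>\rho(\kappa_G)^k.
$$

So the closed sets $\{q\in\mathcal Q:|q(\lambda(\mu))|\le\rho(\kappa_G)^k\}$, $\mu\in\Gamma$, have empty intersection. Any $k+1$ of them have compact intersection, so finitely many already have empty intersection. Let $\lambda_j$ be the corresponding points; we may assume that one of them is nonreal. The sum $\sum_j\omega_j|q(\lambda_j)|^2$ is convex in $q$ and linear in the probability vector $\omega$. By the minimax theorem, some such $\omega$ satisfies

$$
\sum_j\omega_j|q(\lambda_j)|^2\ge\rho(\kappa_G)^{2k}\quad\text{for all } q\in\mathcal Q.
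$$

For each $j$, take a block with eigenvalue $\lambda_j$ and an eigenvector $v_j$ with $v_j^*Wv_j=\omega_j$, where $v_j=0$ if $\omega_j=0$. Form the direct sum of two copies of each block. Let $u_*$ have the components $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$, and put $b=\mathcal Au_*$. Then $\|u_*\|_W=1$. Every $u$ in the Krylov subspace satisfies $u_*-u=q(\mathcal P_{SS}^{-1}\mathcal A)u_*$ for some $q\in\mathcal Q$, and so $\|u-u_*\|_W^2=\sum_j\omega_j|q(\lambda_j)|^2$. □

**Remark 3.1**

(1) By Theorem 3.1, exact solves with $A$ and larger shifts do not improve the worst-case error on $\mathcal C(\eta,\delta)$.

(2) The lower bounds are not peculiar to the seminorm (1.5). With $g_i=\sqrt{\omega_i}\,(z_i+\delta)$ in Lemma 3.2, the same proofs give $\mathbb E\|y-y_*\|\ge(1-\varepsilon)E_k\|y_*\|$. With $\mathcal A^T\mathcal A$ in place of $W$, the proof of Theorem 3.2 gives its bound for the relative Euclidean residual.

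(3) Eliminating the variables that belong to $\Lambda$ in (3.1) produces a $(2,2)$ block $\delta I_M$. The hard problem thus imitates a strongly convex–strongly concave bilinear problem, the type used for the lower bounds in [11].

## 4 Examples

Both examples are evaluated from the formulas above. No floating-point experiments are reported.

**Example 4.1** Let $A=I_2$, $B=\operatorname{diag}(1,0)$ and $\alpha=\beta=1$. The eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A_c$ are $0$, $1/2$ and the zeros of $3\lambda^2-(2+c)\lambda+c$. Without scaling, these zeros are $\frac12\pm\frac{i}{2\sqrt3}$. For $\eta=1/2$ and $\delta=1$, we have $c=1/3$ and $\kappa=6$. The zeros become $(7\pm\sqrt{13})/18$, about $0.189$ and $0.589$. They lie in $[1/6,1)$, as Theorem 2.2 asserts.

**Example 4.2** Let $\beta=\delta$, and require the relative error $10^{-6}$ in the seminorm (1.5) on all of $\mathcal C(\eta,\delta)$. Table 1 compares the optimal number of solves with the lower bound of Theorem 3.2. The former grows like $(\alpha/\eta)^{1/2}$ and the latter like $(\alpha/\eta)^{3/4}$.

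**Table 1 Worst-case numbers of shift-splitting solves for Example 4.2**

| $\alpha/\eta$ | Algorithm 2.1 (optimal) | GMRES without scaling |
|---|---|---|
| $10^2$ | 103 | at least 309 |
| $10^4$ | 1,026 | at least 9,770 |
| $10^6$ | 10,260 | at least 308,925 |

## 5 Conclusion

When $A$ is symmetric positive definite, the nonreal eigenvalues of the shift-splitting preconditioned matrix disappear if the constraint equations are multiplied by $\eta/(\alpha+\eta)$ with $0<\eta<\eta_n$. In the seminorm (1.5), the resulting conjugate gradient method has the smallest worst-case error on $\mathcal C(\eta,\delta)$ among all $(k,N)$-methods, for every $k$. The hard problems require large dimensions and norms. The optimal error when upper bounds on $A$ or $S$ are also prescribed, or when the solves are inexact, is not determined here.

## References

1. Shi, Q, Shen, Q-Q, Yao, L-Q: Eigenvalue bounds of the shift-splitting preconditioned singular nonsymmetric saddle-point matrices. J. Inequal. Appl. (2016)
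2. Cao, Y, Du, J, Niu, Q: Shift-splitting preconditioners for saddle point problems. J. Comput. Appl. Math. **272**, 239-250 (2014)
3. Chen, C-R, Ma, C-F: A generalized shift-splitting preconditioner for singular saddle point problems. Appl. Math. Comput. **269**, 947-955 (2015)
4. Benzi, M, Simoncini, V: On the eigenvalues of a class of saddle point matrices. Numer. Math. **103**, 173-196 (2006)
5. Liesen, J, Parlett, BN: On nonsymmetric saddle point matrices that allow conjugate gradient iterations. Numer. Math. **108**, 605-624 (2008)
6. Bramble, JH, Pasciak, JE: A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems. Math. Comput. **50**, 1-17 (1988)
7. Zulehner, W: Analysis of iterative methods for saddle point problems: a unified approach. Math. Comput. **71**, 479-505 (2002)
8. Dollar, HS, Gould, NIM, Stoll, M, Wathen, AJ: A Bramble-Pasciak-like method with applications in optimization. Report RAL-TR-2008-017, Rutherford Appleton Laboratory (2008)
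9. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153-175 (1992)
10. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
11. Zhang, J, Hong, M, Zhang, S: On lower iteration complexity bounds for the convex concave saddle point problems. arXiv:1912.07481
12. Salim, A, Condat, L, Kovalev, D, Richtárik, P: An optimal algorithm for strongly convex minimization under affine constraints. arXiv:2102.11079
13. Kovalev, D, Borodich, E: On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601
14. Saad, Y: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM, Philadelphia (2003)
15. Chewi, S, de Dios Pont, J, Li, J, Lu, C, Narayanan, S: Query lower bounds for log-concave sampling. In: Proceedings of the 64th IEEE Symposium on Foundations of Computer Science (2023)
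16. Greenbaum, A, Gurvits, L: Max-min properties of matrix factor norms. SIAM J. Sci. Comput. **15**, 348-358 (1994)
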